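# The Price of an Unknown Compound-Gaussian Noise Law in Shift Testing, with Application to Pilot-Aided Location Mismatch Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we determine, up to constants depending only on the dimension $d$, how many samples are needed to detect a shift in i.i.d. spherical compound-Gaussian noise with an arbitrary unknown texture law. Consider shifts at squared Hellinger distance at least $1/n$ from the null, and error probabilities $\delta\le1/8$. A test that knows the noise law needs order $n\log(1/\delta)$ samples. We prove that a test valid for all texture laws needs, in the worst case, order $n[\log(1/\delta)+\pi]$ samples. Here $\pi=\log n$ for $d=1$, $\pi=\log\log n$ for $d=2$, and $\pi=1$ for $d\ge3$. For weak shifts, which do not exceed the smallest noise scale, the three values become $\log\log n$, $\log\log\log n$ and $1$. One formula covers these and all intermediate cases, and one test attains it. The test combines measure transformed Gaussian quasi score statistics, whose weights are learned from the tested sample, with counts in reflected balls. As an application, an array of two or more sensors receiving a known constant-modulus pilot can detect a small location mismatch with a constant multiple of the Neyman–Pearson sample size, whatever the texture law.

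## 1. Introduction

Rao's score test requires the likelihood. In compound-Gaussian noise, the standard model of impulsive interference and radar clutter [3], the likelihood depends on the law of a random scale called the texture. This law is seldom known.

Todros [1], building on [2], proposed the measure transformed Gaussian quasi score test (MT-GQST) for such problems. It weights the data by a so-called MT-function, for example a Gaussian function whose width is selected from the sample. His simulations show that it closes part of the gap to the omniscient score test. This raises the question of how much of the gap can be closed by any test.

For a fixed symmetric density with finite Fisher information, the gap vanishes asymptotically [4, 5]. That statement is not uniform in the density, and finite-sample results mostly concern estimation on the line. Gupta, Lee and Price [6] attain a smoothed Fisher information. The closest work is that of Compton and Valiant [7]. For mixtures of $k$ symmetric log-concave densities, they attain the two-point testing benchmark up to a factor $k\log(N/\delta)\log^2N$ in the sample size $N$. Wang and Gao [8] remove the loss for symmetric log-concave densities and, more generally, for symmetric unimodal densities with monotone hazard rate. Near-optimal estimators for Gaussian samples with unknown variances are given in [9, 10], and [10] shows that in the plane the known-variance rate is attainable up to logarithms. Inverse-norm weights are locally optimal among weighted sign tests in high dimension [11]. These results do not determine the order of the loss over all texture laws.

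In this paper we determine that order for testing a shift in $\mathbb R^d$. It is governed by

$$\kappa_d(n)=\sum_{k=1}^nk^{-d/2},$$

which has the order of the expected number of visits to the origin by an $n$-step simple random walk. Suppose that the squared Hellinger distance is at least $1/n$ and that the shift is at most $R\ge1$ times the smallest noise scale. Then the minimax sample size has order

$$n\Big[\log\frac1\delta+\log\log\big(e\kappa_d(n)\big)+\log\min\{R,\kappa_d(n)\}\Big].$$

A test that knows the noise law, but not the shift, needs only the first term. At fixed $\delta$, the ratio of the two sample sizes is therefore as follows.

| | $d=1$ | $d=2$ | $d\ge3$ |
|---|---|---|---|
| all shifts ($R=\infty$) | $\log n$ | $\log\log n$ | $1$ |
| weak shifts ($R=1$) | $\log\log n$ | $\log\log\log n$ | $1$ |

No moment or Fisher information condition is imposed. The test that attains the bound uses neither $n$ nor $R$, and the lower bound holds for all tests.

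Several of our tools are known. Calibration by conditioning on everything but the signs goes back to Eaton and Efron [12]; see also [13]. Counts in reflected intervals are used in [7, 10]. Iterated-logarithm penalties for an unknown scale, and scale-dependent thresholds, appear in [14, 15]. The lower bound uses the second moment method [16]. A different connection between recurrence and shift problems is due to Brown [17].

Section 2 recalls the MT-GQST in the shift model. Section 3 constructs the new test and states the results. Section 4 treats location mismatch, and Section 5 concludes. Proofs are in the appendices.

## 2. Measure transformed GQST: Review

Throughout, $c$, $C$ and the constants implicit in $\lesssim$, $\gtrsim$ and $\asymp$ are positive and depend only on $d$. The Euclidean norm is $|\cdot|$.

### 2.1. The observation model

We observe i.i.d. vectors

$$X_i=\theta+W_i\in\mathbb R^d,\qquad W_i=\nu_iZ_i,\qquad i=1,\dots,N, \tag{1}$$

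where $Z_i$ is standard Gaussian and independent of $\nu_i>0$. The texture $\tau=\nu^2$ has an arbitrary law $G$ on $(0,\infty)$. The noise density is $f=\int\varphi_\tau\,dG(\tau)$, where $\varphi_\tau$ is the $\mathcal N(0,\tau\mathbf I)$ density. We write $P_{\theta,G}$ for the law of $X_i$, and test $H_0:\theta=0$ against $H_1:\theta\ne0$.

Let $H^2(P,Q)=\frac12\int(\sqrt{dP}-\sqrt{dQ})^2$ and $H^2(\theta,G)=H^2(P_{\theta,G},P_{0,G})$. The two error probabilities of any test between these laws sum to at least $\frac12(1-H^2)^{2N}$. Hence, if $H^2\le1/2$, even the Neyman–Pearson test needs

$$N\ge\frac{\log(1/\delta)}{12H^2(\theta,G)} \tag{2}$$

samples to bring both errors down to $\delta\le1/8$.

### 2.2. The MT-GQST for a shift

For $\psi:\mathbb R^d\to\mathbb R^m$ and $\psi_i=\psi(X_i)$, define

$$T[\psi]=\Big(\sum_i\psi_i\Big)^{T}\Big(\sum_i\psi_i\psi_i^T\Big)^{+}\Big(\sum_i\psi_i\Big)=\max_{v\in\mathbb R^m}\frac{(\sum_iv^T\psi_i)^2}{\sum_i(v^T\psi_i)^2}, \tag{3}$$

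where $+$ denotes the pseudo-inverse and $0/0=0$.

An MT-function $u\ge0$ replaces $dP_{\theta,G}$ by a probability measure proportional to $u\,dP_{\theta,G}$. For radial $u$, the transformed mean is odd in $\theta$ and the transformed covariance is even. By isotropy, the Gaussian quasi score at $\theta=0$ is then proportional to $x$. The statistic of [1] thus becomes $T[u(x)x]$.

### 2.3. Gaussian MT-functions

Put $e_s(x)=\exp(-s|x|^2/2)$ and

$$L(s)=\int(1+s\tau)^{-d/2}dG,\qquad M(s)=\int(1+s\tau)^{-d/2-1}dG. \tag{4}$$

Under $\theta=h/\sqrt N$, the MT-GQST with $u=e_s$ has non-centrality $|h|^2M(s)^2/V(s)$, where $V(s)=\int\tau(1+2s\tau)^{-d/2-1}dG$.

A single width can lose an unbounded factor. Let $d\ge3$ and let $G$ be uniform on $[1,1+A]$, with $A\ge2$.

- For $s\le1/A$, we have $M\le1$ and $V\gtrsim A$.
- For $1/A\le s\le1$, we have $M\lesssim1/(sA)$ and $V\gtrsim1/(s^2A)$.
- For $s\ge1$, we have $M\asymp V\asymp s^{-d/2-1}/A$.

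So $M^2/V\lesssim1/A$ for every $s$. On the other hand, write $\mathcal I(f)=\int|\nabla f|^2/f$. Integration by parts against $x/|x|^2$ and the Cauchy–Schwarz inequality give $\mathcal I(f)\ge(d-2)\mathrm E[1/\tau]\gtrsim(\log A)/A$. We therefore combine many widths.

## 3. The multiscale MT-GQST

### 3.1. Selection of the MT-function

For $s\in4^{\mathbb Z}$, define

$$\hat L(s)=\sum_ie_s(X_i),\qquad\hat M(s)=\sum_i\Big(1-\frac{s|X_i|^2}{d}\Big)e_s(X_i),\qquad\hat r(s)=\frac{\max\{\hat M(s),0\}}{\hat L(s)}.$$

Under $H_0$ the two sums have means $NL(s)$ and $NM(s)$. Always $0\le\hat r\le1$. For $j=0,1,\dots$, set

$$\hat u_j(x)=\sum_{s\in4^{\mathbb Z}:\ \hat L(s)\ge2^j}s\,\hat r(s)\,e_s(x). \tag{5}$$

This mixture contains every width that captures an effective number of at least $2^j$ samples. When no sample is zero, $\hat L$ decreases from $N$ to $0$, so the series converges. For $2^j<N$, let $\omega_j\in2^{\mathbb Z}$ be the smallest width $s^{-1/2}$ in its index set.

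### 3.2. The test

Fix a level $\alpha$, and define the thresholds

$$t_{j,l}=20d(l+1)+4\log\frac{(j+1)(j+2)}{\alpha}. \tag{6}$$

For $l\ge1$, let $\mathcal C_{j,l}$ consist of the points $z\in2^{-l}\omega_j\mathbb Z^d$ with $|z|_\infty\le2^l\omega_j$. For each such $z$, define the $(2l+1)$-dimensional function

$$\psi_{j,l,z}(x)=\Big(\mathbf 1\{|x-z|\le2^k\omega_j\}-\mathbf 1\{|x+z|\le2^k\omega_j\}\Big)_{k=-l}^{l}.$$

**Definition 1.** The multiscale MT-GQST rejects $H_0$ if, for some $j\ge0$ with $2^j<N$, either

$$T[\hat u_j(x)x]>t_{j,0} \tag{7}$$

or

$$T[\psi_{j,l,z}]>t_{j,l}\quad\text{for some }l\ge1,\ z\in\mathcal C_{j,l}. \tag{8}$$

Since $T\le N$, only finitely many $l$ matter. The score statistics (7) use the noise components that are wider than the shift. The statistics (8) search for a cluster formed by the narrower components.

### 3.3. Finite-sample performance analysis

Learning the MT-function from the tested sample does not affect the level.

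**Proposition 1 (False alarm).** *Let $X_1,\dots,X_N$ be independent, almost surely non-zero, and each symmetric about the origin. Then the test rejects with probability at most $\alpha$.* [Proof: Appendix A]

The next result bounds the power at each individual alternative.

**Theorem 1 (Power).** *In model (1), let $\theta\ne0$, and let $R\in[1,\infty]$ satisfy $|\theta|\le R\nu$ almost surely. Put $\zeta=N\Pr(|W|\le|\theta|)$. Allow up to $N_0$ samples to be replaced by arbitrary non-zero vectors. If $\alpha,\beta\le1/2$ and*

$$NH^2(\theta,G)\ge C\Big[\log\frac1{\alpha\beta}+N_0+\log\log(e+\zeta)+\log\min\{R,1+\zeta\}\Big], \tag{9}$$

*then the test rejects with probability at least $1-\beta$.* [Proof: Appendix B]

### 3.4. Comparison with the omniscient test

From now on, $n\ge10$ is an integer and $0<\delta\le1/8$. We first show that when the noise law is known, ignorance of the shift costs only a constant factor.

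**Proposition 2 (Known noise law).** *Fix any $G$. Consider tests, which may depend on $G$ and $n$, with false-alarm probability at most $\delta$ and miss probability at most $\delta$ at every $\theta$ with $H^2(\theta,G)\ge1/n$. The least sample size of such a test is $\asymp n\log(1/\delta)$.* [Proof: Appendix C]

For $R\in[1,\infty]$, let

$$\mathcal A(n,R)=\{(\theta,G):\ H^2(\theta,G)\ge1/n,\ \ |\theta|\le R\nu\text{ almost surely}\}.$$

Let $N_d(n,\delta,R)$ be the least $N$ for which some, possibly randomized, test has false-alarm probability at most $\delta$ under every $P_{0,G}$ and miss probability at most $\delta$ throughout $\mathcal A(n,R)$. Our main result follows.

**Theorem 2 (Price of an unknown noise law).** *For all $d\ge1$, $n\ge10$, $\delta\le1/8$ and $R\in[1,\infty]$,*

$$N_d(n,\delta,R)\asymp n\Big[\log\frac1\delta+\log\log\big(e\kappa_d(n)\big)+\log\min\{R,\kappa_d(n)\}\Big]. \tag{10}$$

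*The multiscale MT-GQST with $\alpha=\delta$ meets both error requirements whenever $N$ exceeds a constant multiple of the right side. If $d\ge3$ or $R=1$, the score statistics (7) alone suffice.* [Proof: Appendix D]

The second term in (10) pays for the unknown scale of the shift, and the third pays for its unknown position at that scale. The dimension enters through Lemma 2 in Appendix E. That lemma limits how many samples can fall within distance $|\theta|$ of the centre without revealing the shift.

## 4. Application to location mismatch detection

Consider the array model of [1],

$$Y_i=S_i\,\mathbf a(\vartheta)+\nu_iZ_i\in\mathbb C^p,$$

where $Z_i$ is white circular Gaussian noise and $\mathbf a(\vartheta)$ is the steering vector of a near-field or far-field source. We test $\vartheta=\vartheta_0$. Unlike [1], we assume that $S_i$ is a known pilot of constant non-zero modulus. Then $X_i=Y_i/S_i-\mathbf a(\vartheta_0)$ follows (1), with $d=2p$ and $\theta=\mathbf a(\vartheta)-\mathbf a(\vartheta_0)$. Theorem 2 and (2) give the following.

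**Corollary 1.** *Let $p\ge2$ and $\delta\le1/8$. Take any texture law and any location with $0<H^2\le1/2$. The score test (7) with $\alpha=\delta$ attains both error probabilities at most $\delta$ with no more than $C_p$ times the samples needed by the Neyman–Pearson test, which knows both the texture law and the true location.*

No search over range or bearing is involved. With a single complex sensor and an arbitrary gain mismatch we have $d=2$, and Theorem 2 shows that no such constant exists.

## 5. Conclusion

We have found the order of the minimax sample size for shift testing in spherical compound-Gaussian noise of unknown law. At fixed error probabilities, the loss relative to the omniscient test is bounded exactly when $d\ge3$, and the multiscale MT-GQST attains the optimal order in every dimension. The constants have not been optimized. The power results do not cover unknown waveforms or an unknown noise shape matrix.

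## Appendices

In Appendices B, E and F, and in the upper bound of Appendix D, we rescale so that $|\theta|=1$. The statistics are unchanged, except that the grids of widths and of $s$ become $\gamma2^{\mathbb Z}$ and $\gamma^{-2}4^{\mathbb Z}$ for some $\gamma>0$. No constant depends on $\gamma$. We write

$$f_1=\int_{\tau<1}\varphi_\tau\,dG,\qquad f_2=\int_{\tau\ge1}\varphi_\tau\,dG,\qquad I=\int_0^1\frac{M(s)^2}{L(s)}\,ds,\qquad J=\int\frac{f_1^2}{f}.$$

Radial functions are also written as functions of the radius. Relations 1–4 are collected in Appendix F.

### A. Proof of Proposition 1

Condition on the pairs $\{X_i,-X_i\}$. The signs $\varepsilon_i$ that remain are independent and uniform. Each function $\psi$ in (7) and (8) is odd and is determined by the norms of the samples. Hence $T[\psi]=|\Pi\varepsilon|^2$, where $\Pi$ is a fixed orthogonal projection whose rank is at most the dimension $m$ of $\psi$. For a standard Gaussian vector $\xi$,

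$$\mathrm Ee^{T/4}=\mathrm Ee^{\xi^T\Pi\varepsilon/\sqrt2}\le\mathrm Ee^{|\Pi\xi|^2/4}\le2^{m/2}.$$

For $l=0$ there is one statistic, with $m=d$. For $l\ge1$ there are $(2\cdot4^l+1)^d\le2^{4ld}$ statistics, with $m=2l+1$. So the probability of a rejection with indices $(j,l)$ is at most

$$2^{6d(l+1)}e^{-t_{j,l}/4}\le\frac{2^{-(l+1)}\alpha}{(j+1)(j+2)}.$$

These bounds sum to at most $\alpha$. ∎

### B. Proof of Theorem 1

Put $t=\log(20/\beta)+N_0$ and $Q=\min\{R,1+NL(1)\}$. We show that the test rejects with probability at least $1-\beta$ if

$$N(I+J)\ge C\big[\log(1/\alpha)+t+\log\log(e+NL(1))+\log Q\big]. \tag{11}$$

This proves the theorem, because $H^2\lesssim I+J$ by Lemma 1 and $\zeta\asymp NL(1)$ by Relation 4.

**Step 1: Population quantities.** With $a=(1+s\tau)^{-1}$, Relation 1 gives

$$\begin{aligned}
\ell(s)&:=\mathrm E\,e_s(X)=\int a^{d/2}e^{-sa/2}dG,\\
\mu(s)&:=\mathrm E[\theta^TX\,e_s(X)]=\int a^{d/2+1}e^{-sa/2}dG,\\
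m(s)&:=\mathrm E[(1-s|X|^2/d)e_s(X)]=\int a^{d/2+1}(1-sa/d)e^{-sa/2}dG.
\end{aligned}$$

Let $r=\max\{m,0\}/\ell$. Then $r\le\mu/\ell\le1$ for all $s$, and $r\ge\mu/(2\ell)$ for $s\le1/2$.

Since $(sa)^{d/2}e^{-sa/2}\lesssim\min\{1,\tau^{-d/2}\}$, we have $\ell(s)\lesssim s^{-d/2}L(1)\asymp s^{-d/2}\ell(1)$. Hence there is a grid point $s_0\in[1,C]$ with $\ell(s_0)\le\ell(1)/16$. For $k\ge0$, set

$$s_k=4^{-k}s_0,\qquad t_k=t+k,\qquad D_k=N\ell(s_k)+t_k.$$

A subscript $k$ on a function of $s$ denotes its value at $s_k$. For $s\le s_0$ we have $\ell\asymp L$ and $\mu\asymp M$. Relation 2 and summation of a geometric series give

$$\sum_{k\ge0}\frac{s_k\mu_k^2}{\ell_k}\lesssim I,\qquad\sum_{s_k\le1/2}s_kr_k\mu_k\gtrsim I,\qquad\sum_{k\ge0}\sqrt{s_k}\,t_k\lesssim t. \tag{12}$$

**Step 2: The choice of $j$.** Let $\hat A_k=\sum_i\theta^TX_i\,e_{s_k}(X_i)$. Each of the functions $e_s$, $(1-s|x|^2/d)e_s$ and $\sqrt s\,\theta^Tx\,e_s$ has square at most $Ce_s$. By Relation 3, outside an event of probability $10e^{-t}$, for all $k\ge0$,

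$$|\hat L_k-N\ell_k|+|\hat M_k-Nm_k|+\sqrt{s_k}\,|\hat A_k-N\mu_k|\lesssim\sqrt{D_kt_k}. \tag{13}$$

Below we apply Relation 3, at level $t$, to three more deterministic functions. The total failure probability is then at most $16e^{-t}\le\beta$. We work outside the failure event.

By (13), there is a constant $B\ge1$ with $|\hat L_k-N\ell_k|\le(N\ell_k+Bt_k)/4$. Call $k$ *rich* if $N\ell_k\ge4Bt_k$. For rich $k$ we have $\hat L_k\ge N\ell_k/2$. For every $k$,

$$|\hat r_k-r_k|\lesssim\sqrt{t_k/D_k}. \tag{14}$$

Indeed, for rich $k$ the left side is at most $(|\hat M_k-Nm_k|+|\hat L_k-N\ell_k|)/\hat L_k$. For other $k$ it is at most $1$, while $D_k\lesssim t_k$.

Let $\Lambda=\max\{N\ell(1),4Bt\}$, and choose $j\ge0$ with $\Lambda/4<2^j\le\Lambda/2$. Then

$$\hat L(s_0)\le\tfrac5{64}\Lambda+\tfrac1{16}\Lambda<2^j.$$

So no grid point $s\ge s_0$ occurs in (5). On the other hand, every rich $k$ with $s_k\le1$ has $N\ell_k\ge\Lambda$, so $s_k$ does occur.

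Write $\hat u_j=\sum_ks_k\hat w_ke_{s_k}$, where $\hat w_k=\hat r_k\mathbf 1\{\hat L_k\ge2^j\}$. Treating rich and other $k$ as in (14), and using (12), we obtain

$$|\hat w_k-r_k|\lesssim\sqrt{t_k/D_k}\quad(s_k\le\tfrac12),\qquad0\le\hat w_k\lesssim\sqrt{(NI+t)/D_k}\quad(s_k>\tfrac12). \tag{15}$$

Only boundedly many $k$ have $s_k>1/2$, and for these $t_k\lesssim t$.

**Step 3: If $NI\ge Ct$, then $T[\hat u_j(x)x]\gtrsim NI$.** Consider the deterministic function $u=\sum_{s_k\le1/2}s_kr_ke_{s_k}$. By Relation 2 and (12), the function $\theta^Tx\,u(x)$ is bounded by $C$, has mean $\gtrsim I$, and has second moment $\lesssim I$. Put $\Delta=\sqrt{(NI+t)t}$. Relation 3 gives

$$\sum_{s_k\le1/2}s_kr_k\hat A_k\ge cNI-C\Delta.$$

By (13), (15), the Cauchy–Schwarz inequality and (12),

$$\sum_{s_k\le1/2}s_k|\hat w_k-r_k||\hat A_k|\lesssim\sum_k\Big[\sqrt{s_kt_k}\,\sqrt{Ns_k\mu_k^2/\ell_k}+\sqrt{s_k}\,t_k\Big]\lesssim\Delta.$$

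For $s_k>1/2$, the bounds (13) and (15) and the inequality $\mu_k\ge0$ give $s_k\hat w_k\hat A_k\ge-C\Delta$. Therefore

$$\sum_i\theta^TX_i\,\hat u_j(X_i)\ge cNI-C\Delta\gtrsim NI.$$

In particular $\hat u_j\ne0$, so $2^j<N$. For the denominator, Relation 2, the bound $\hat L_k\lesssim D_k$, (12) and (15) give

$$\sum_i|X_i|^2\hat u_j(X_i)^2\lesssim\sum_ks_k\hat w_k^2D_k\lesssim NI+t.$$

The claim follows from (3) with $v=\theta$.

**Step 4: If $NJ\ge Ct$, then $T[\psi_{j,l,z}]\gtrsim NJ$ for some $l\lesssim\log(2Q)$ and $z\in\mathcal C_{j,l}$.** By Relation 4, $N\ell(1)\gtrsim NJ$. So the largest grid point $s_k\le1$ is rich, and Step 2 gives $2^j<N$ and $\omega_j\asymp1$.

Let $\rho_0$ be the grid width in $(1/(8Q),1/(4Q)]$. Let $\rho_k=2^k\rho_0$ for $0\le k\le k_*$, where $\rho_{k_*}\in(1/8,1/4]$. Choose $z\in2^{-d}\rho_0\mathbb Z^d$ with $|z-\theta|\le\rho_0/2$. These choices are deterministic. For some $l\lesssim\log(2Q)$, the point $z$ lies in $\mathcal C_{j,l}$ and all the radii $\rho_k$ occur in $\psi_{j,l,z}$.

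Let $E_0$ be the ball $|x-z|\le\rho_0$, and let $E_k$ be the shell $\rho_{k-1}<|x-z|\le\rho_k$. Write $|E_k|$ for the volume, and define

$$g_k=\int_{E_k}f_1(x-\theta)\,dx,\qquad p_k=\int_{E_k}f(x-\theta)\,dx,\qquad J'=\sum_k\frac{g_k^2}{p_k}.$$

We claim that

$$J\lesssim J'+1/N. \tag{16}$$

Let $b=f_2(0)\lesssim L(1)$, and let $\Phi(y)=y^2/(y+b)$, an increasing function. On $|y|\le1/2$ we have $e^{-1/8}b\le f_2\le b$. Relation 4 therefore gives $J\lesssim\int_{|y|\le1/2}\Phi(f_1)$.

On $E_k$ we have $|x-\theta|\le2\rho_k$. Also $p_k\le g_k+b|E_k|$. Hence

$$\frac{g_k^2}{p_k}\ge|E_k|\,\Phi(f_1(2\rho_k))\gtrsim\int_{2\rho_k\le|y|\le4\rho_k}\Phi(f_1).$$

Summing over $k$ bounds the integral over $2\rho_0\le|y|\le1/2$ by $CJ'$. For the ball $|y|\le2\rho_0$ there are two cases.

- If $Q=R$, then $\nu\ge\rho_0$ almost surely, so $f_1(0)\le e^2f_1(2\rho_0)$. The integral is $\lesssim|E_0|\Phi(f_1(2\rho_0))\le J'$.
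- Otherwise $b|E_0|\lesssim L(1)\rho_0\lesssim1/N$. The set $E_0$ contains the ball of radius $\rho_0/2$ about $\theta$. So the integral is at most $\int_{|y|\le2\rho_0}f_1\le4^dg_0$. Finally, $g_0\le g_0^2/(g_0+b|E_0|)+b|E_0|\le J'+C/N$.

This proves (16), and so $NJ'\gtrsim NJ$.

Now let $\psi(x)=\sum_k(g_k/p_k)[\mathbf 1_{E_k}(x)-\mathbf 1_{E_k}(-x)]$. This is a linear combination of the coordinates of $\psi_{j,l,z}$, and $|\psi|\le1$. For $x\in E_k$ we have $|x-\theta|\le1/2$ and $|x+\theta|\ge3/2$. Hence $f_2(x+\theta)\le f_2(x-\theta)$ and $f_1(x+\theta)\le e^{-1}f_1(x-\theta)$. It follows that

$$\mathrm E\psi\ge(1-e^{-1})J',\qquad\mathrm E\psi^2\le2J'.$$

Relation 3, applied to $\psi$ and $\psi^2$, gives $\sum_i\psi(X_i)\gtrsim NJ'$ and $\sum_i\psi(X_i)^2\lesssim NJ'$. The claim follows from (3).

**Step 5: The thresholds.** Since $2^j\lesssim NL(1)+t$, the thresholds of the statistics in Steps 3 and 4 are at most a constant times the bracket in (11). Under (11), Step 3 gives a rejection if $I\ge J$, and Step 4 gives one if $J>I$. If $J\lesssim I$, then Step 3 alone suffices after enlarging $C$. ∎

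### C. Proof of Proposition 2

The function $H^2(\theta,G)$ is continuous and radial in $\theta$, vanishes at $0$, and tends to $1$ at infinity. Rescale so that the smallest norm at which it reaches $1/n$ equals $1$. The lower bound then follows from (2). Every alternative has $|\theta|\ge1$, and $I+J\gtrsim1/n$ by Lemma 1.

Suppose first that $I\ge J$. Let $u=\sum_{s\in4^{\mathbb Z},\,s\le1}s\,(M(s)/L(s))\,e_s$ and $\psi(x)=(u(x),u(x)x)$. With $a=(1+s\tau)^{-1}$ and $y=sa|\theta|^2/2$, Relation 1 gives

$$|\mathrm E_\theta[Xe_s]|+\mathrm E_0e_s-\mathrm E_\theta e_s=\int a^{d/2}\big(a|\theta|e^{-y}+1-e^{-y}\big)dG\ge M(s).$$

All the vectors $\mathrm E_\theta[Xe_s]$ point along $\theta$. Summing over $s$ therefore gives $|\mathrm E_\theta\psi-\mathrm E_0\psi|\gtrsim I$. By Relation 2 and $\mathrm E_\theta e_s\le L(s)$, we have $|\psi|\lesssim1$ and $\mathrm E_\theta|\psi|^2\lesssim I$ for every $\theta$, including $0$.

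Suppose next that $J>I$. Let $\psi=(f_1/f)\mathbf 1\{|x|\le1/4\}$. On its support $|x-\theta|\ge3/4$, so $f(x)-f(x-\theta)\ge(1-e^{-1/4})f_1(x)$. Relation 4 gives $\mathrm E_0\psi-\mathrm E_\theta\psi\gtrsim J$. Moreover, $\mathrm E_\theta\psi^2\le\mathrm E_0\psi^2\le J$.

In either case, reject when $|N^{-1}\sum_i\psi(X_i)-\mathrm E_0\psi|$ exceeds half the lower bound on the mean difference. By Relation 3, applied to each coordinate, both errors are at most $\delta$ once $N\ge Cn\log(1/\delta)$. ∎

### D. Proof of Theorem 2

Write $\kappa=\kappa_d(n)$.

**Upper bound.** Proposition 1 controls the false alarm. For $(\theta,G)\in\mathcal A(n,R)$, put $x=N(I+J)$. Lemma 1 gives $x\gtrsim N/n$, and Lemma 2 then gives $NL(1)\lesssim\kappa x$. With $\alpha=\beta=\delta$ and $N_0=0$, the bracket in (11) is therefore

$$\lesssim\log(1/\delta)+\log\log(e\kappa)+\log\min\{R,\kappa\}+\log(2+x).$$

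So (11) holds when $N$ is at least a large constant times the right side of (10).

If $R=1$, then $J=0$. If $d\ge3$, letting $n\to\infty$ in Lemma 2 gives $J\lesssim L(1)\lesssim I$. In both cases (7) suffices.

**Lower bound.** In standard Gaussian noise, $H^2=1-e^{-|\theta|^2/8}$. This equals $1/n$ for some $|\theta|\le1$, so (2) gives the first term of (10).

The other two terms are bounded if $\kappa$ is bounded. We may thus assume that $d\le2$ and that $\lambda=\log\kappa$ exceeds a large constant. Then $\lambda\asymp\log n$ for $d=1$, and $\lambda\asymp\log\log n$ for $d=2$.

*The null.* Let $A=n\lambda^3$, and let $G_0$ be uniform on $[1,1+A]$. Denote its noise density by $f_0$, and put $b=f_0(0)$. Then

$$be^{-|x|^2/2}\le f_0(x)\le b,\qquad nb\ge c\kappa/\lambda^3\ge\kappa^{1/2}. \tag{17}$$

We also have $\mathcal I(f_0)\lesssim\lambda/A$. For $d=1$, convexity of the Fisher information gives $\mathcal I(f_0)\le\mathrm E[1/\tau]=A^{-1}\log(1+A)$. For $d=2$ and $s\le1$, we have $M(s)\le1/(sA)$ and $L(s)\ge\log(1+sA/2)/(sA)$. Since also $M^2/L\le1$, Lemma 1 gives

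$$\mathcal I(f_0)\lesssim\frac2A+\int_{2/A}^1\frac{ds}{sA\log(1+sA/2)}\lesssim\frac{\log\log A}{A}\lesssim\frac\lambda A.$$

Consequently, for $|\theta|\le1$,

$$H^2(\theta,G_0)\le\tfrac18\mathcal I(f_0)\lesssim\frac1{n\lambda^2}. \tag{18}$$

*The alternatives.* Fix a unit vector $\mathbf e$. We use two families $(\theta_k,\sigma_k)$, $k=1,\dots,K$.

1. Let $K=\lfloor\sqrt\lambda\rfloor$, $\sigma_k=\lambda^{-k}$ and $\theta_k=\sigma_k\mathbf e$.
2. With $R'=\min\{R,\kappa^{1/8}\}$, let $K=\lfloor\sqrt{R'}\rfloor$, $\sigma_k=1/R'$ and $\theta_k=k\mathbf e/\sqrt{R'}$.

The second family is needed only when $R'$ exceeds a large constant, since otherwise the third term of (10) is bounded. In both families,

$$\kappa^{-1/8}\le\sigma_k\le|\theta_k|\le\min\{1,R\sigma_k\}.$$

For a constant $B$ to be chosen, put

$$\epsilon_k=B\sqrt{b\sigma_k^d/n},\qquad G_k=(1-\epsilon_k)G_0+\epsilon_k\,(\text{unit mass at }\sigma_k^2).$$

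By (17), $nb\sigma_k^d\ge\kappa^{1/4}$. Hence $\epsilon_k\le b\sigma_k^d<1$ for large $\lambda$.

Let $\phi_k=\varphi_{\sigma_k^2}(\cdot-\theta_k)$, and let $Q_k$ have density $q_k=(1-\epsilon_k)f_0+\epsilon_k\phi_k$. Joint convexity of $H^2$ and (18) give

$$H^2(P_{\theta_k,G_k},Q_k)\lesssim1/(n\lambda^2). \tag{19}$$

The densities of $Q_k$ and $P_{0,G_k}$ are at most $2b$. Therefore

$$H^2(Q_k,P_{0,G_k})\ge\frac{\epsilon_k^2}{16b}\|\phi_k-\varphi_{\sigma_k^2}\|_2^2=\frac{\epsilon_k^2\big(1-e^{-|\theta_k|^2/(4\sigma_k^2)}\big)}{8b(4\pi\sigma_k^2)^{d/2}}\ge\frac{cB^2}{n}.$$

Choose $B$ so that the right side is $4/n$. The triangle inequality and (19) then show that $(\theta_k,G_k)\in\mathcal A(n,R)$ for large $\lambda$.

*Indistinguishability.* The product $\phi_j\phi_k$ equals $\varphi_{\sigma_j^2+\sigma_k^2}(\theta_j-\theta_k)$ times an isotropic Gaussian density. That density has its mean in the unit ball and variance at most $1/2$ in each coordinate. So (17) gives

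$$\int\frac{q_jq_k}{f_0}=1+\epsilon_j\epsilon_k\Big(\int\frac{\phi_j\phi_k}{f_0}-1\Big)\le\exp(C_1\varrho_{jk}/n),$$

where $C_1\ge1$ is a constant and

$$\varrho_{jk}=\Big(\frac{2\sigma_j\sigma_k}{\sigma_j^2+\sigma_k^2}\Big)^{d/2}\exp\Big(-\frac{|\theta_j-\theta_k|^2}{2(\sigma_j^2+\sigma_k^2)}\Big).$$

Let $\varrho=\max_{j\ne k}\varrho_{jk}$. It is at most $\sqrt{2/\lambda}$ in the first family and at most $e^{-R'/4}$ in the second. If $N\le n\log K/(2C_1)$, then

$$\chi^2\Big(\frac1K\sum_kQ_k^{\otimes N}\,\Big\|\,P_{0,G_0}^{\otimes N}\Big)\le K^{-1/2}+K^{\varrho/2}-1.$$

The right side is arbitrarily small for large $\lambda$, or for large $R'$ in the second family.

Since $N\le n\lambda$, (19) shows that $Q_k^{\otimes N}$ is within total variation distance $C\lambda^{-1/2}$ of $P_{\theta_k,G_k}^{\otimes N}$. Thus, for every test, the false-alarm probability under $G_0$ and the average miss probability sum to at least $1/2>2\delta$.

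We conclude that $N_d(n,\delta,R)\gtrsim n\log K$. The first family gives the second term of (10), and the second family gives the third. The largest of the three terms is at least a third of their sum. ∎

### E. Auxiliary lemmas

**Lemma 1.** *We have $\mathcal I(f_2)\lesssim I$, where $\mathcal I(0)=0$. For $|\theta|=1$, we have $H^2(\theta,G)\lesssim I+J$.*

*Proof.* For $k\ge0$, let $f_{(k)}$ be the part of $f_2$ with $2^k\le\tau<2^{k+1}$, and let $p_k$ be its mass. Put

$$\bar p_k=G\big((0,2^{k+1})\big),\qquad b_k=\int_{\tau\ge2^{k+1}}(2^k/\tau)^{d/2}dG,\qquad h_k(x)=(2\pi2^k)^{-d/2}e^{-2^{-k}|x|^2/4}.$$

Then $f_{(k)}\le p_kh_k$ and $f_2\ge b_kh_k$. Hence $f_{(k)}/f_2\le\min\{1,p_k/b_k\}$, where indices with $p_k=0$ are omitted.

We have $|\nabla f_2|\le\sum_k2^{-k}|x|f_{(k)}$, and $\sum_k2^{-k}|x|^2e^{-2^{-k}|x|^2/16}\lesssim1$. The Cauchy–Schwarz inequality gives

$$|\nabla f_2|^2\lesssim\sum_k2^{-k}e^{2^{-k}|x|^2/16}f_{(k)}^2.$$

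Dividing by $f_2$ and integrating,

$$\mathcal I(f_2)\lesssim\sum_k2^{-k}p_k\min\{1,p_k/b_k\}\le2\sum_k2^{-k}\frac{\bar p_k^2}{\bar p_k+b_k}.$$

By (4), $\bar p_k\lesssim M(2^{-k})$ and $L(2^{-k})\le\bar p_k+b_k$. Relation 2 now gives $\mathcal I(f_2)\lesssim I$.

Finally, $\|\sqrt f-\sqrt{f_2}\|_2^2\le J$. Integrating the gradient along $\theta$ gives $\|\sqrt{f_2(\cdot-\theta)}-\sqrt{f_2}\|_2^2\le\mathcal I(f_2)/4$. The triangle inequality proves the second assertion. ∎

**Lemma 2.** *For every $n\ge1$, we have $L(1)\lesssim\kappa_d(n)(I+1/n)$.*

*Proof.* Differentiating (4) gives $(s^{d/2}L)'=\frac d2s^{d/2-1}M$. Hence $\sqrt{s^{d/2}L}$ has derivative $\frac d4s^{d/4-1}M/\sqrt L$. Integrate over $[1/n,1]$, and use $L\le1$ and the Cauchy–Schwarz inequality:

$$\sqrt{L(1)}\le n^{-d/4}+\frac d4\Big(I\int_{1/n}^1s^{d/2-2}ds\Big)^{1/2}.$$

The last integral equals $\int_1^ny^{-d/2}dy\le\kappa_d(n)$. Also $n^{-d/2}\le\kappa_d(n)/n$. ∎

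### F. Useful relations

**Relation 1.** With $a=(1+s\tau)^{-1}$, completing the square gives, for every $\theta$,

$$e_s(x)\varphi_\tau(x-\theta)=a^{d/2}e^{-sa|\theta|^2/2}\varphi_{a\tau}(x-a\theta).$$

**Relation 2.** Let $s$ run over the points $s\le s'$ of a geometric grid of ratio $2$ or $4$, where $s'\asymp1$. The functions $L$ and $M$ change by bounded factors when $s$ does, so

$$\sum_ssM(s)^2/L(s)\asymp I.$$

If $u=\sum_ssw_se_s$ with $0\le w_s\le1$, then

$$(1+|x|)u(x)\lesssim1,\qquad(1+|x|^2)u(x)^2\lesssim\sum_ssw_s^2e_s(x).$$

The first bound follows from $s|x|e_s(x)\le\sqrt s$. The second follows from the Cauchy–Schwarz inequality and $\sum_ss(1+|x|^2)e_s(x)\lesssim1$.

**Relation 3 (Bernstein's inequality).** If $|\psi|\lesssim1$ and $\mathrm E\psi^2\lesssim v$, then, with probability at least $1-2e^{-y}$,

$$\Big|\sum_i\psi(X_i)-N\mathrm E\psi\Big|\lesssim\sqrt{(Nv+y)y}.$$

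The bound remains valid if at most $y$ samples are replaced, since this changes the sum by at most $Cy$.

**Relation 4.** For any fixed $\rho>0$, with a constant that may depend on $\rho$,

$$\int_{|x|\le\rho}f_1^2/f\gtrsim J.$$

Indeed, $e^{|x|^2/2}f_1$ is non-increasing in $|x|$ and $e^{|x|^2/2}f_2$ is non-decreasing, so $f_1/f$ is non-increasing. Its $f_1$-weighted average over the ball is therefore at least its overall average. The ball carries at least the fraction $\Pr(|Z|\le\rho)$ of the mass of $f_1$.

In addition, $J\le G((0,1))\lesssim L(1)\asymp\Pr(|W|\le1)$, because $\Pr(\sqrt\tau|Z|\le1)\asymp(1+\tau)^{-d/2}$.

## References

[1] K. Todros, "Measure transformed quasi score test with application to location mismatch detection," arXiv:1610.08278, 2016.

[2] K. Todros and A. O. Hero, "Measure-transformed quasi-maximum likelihood estimation," *IEEE Trans. Signal Process.*, vol. 65, 2017.

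[3] E. Ollila, D. E. Tyler, V. Koivunen and H. V. Poor, "Complex elliptically symmetric distributions: survey, new results and applications," *IEEE Trans. Signal Process.*, vol. 60, 2012.

[4] C. J. Stone, "Adaptive maximum likelihood estimators of a location parameter," *Ann. Statist.*, vol. 3, 1975.

[5] P. J. Bickel, "On adaptive estimation," *Ann. Statist.*, vol. 10, 1982.

[6] S. Gupta, J. C. H. Lee and E. Price, "Finite-sample symmetric mean estimation with Fisher information rate," *Proc. COLT*, 2023.

[7] S. Compton and G. Valiant, "Attainability of two-point testing rates for finite-sample location estimation," arXiv:2502.05730, 2025.

[8] Q. Wang and C. Gao, "Instance-optimal adaptive location estimation via multiscale mid-summaries," arXiv:2609.20749, 2026.

[9] Y. Han, A. Shetty and J. Shkrob, "An empirical Bayes perspective on heteroskedastic mean estimation," arXiv:2603.13499, 2026.

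[10] S. Compton and G. Valiant, "Near-optimal mean estimation with unknown, heteroskedastic variances," arXiv:2312.02417, 2023.

[11] L. Feng, B. Liu and Y. Ma, "An inverse norm sign test of location parameter for high-dimensional data," *J. Bus. Econom. Statist.*, vol. 39, 2021.

[12] M. L. Eaton and B. Efron, "Hotelling's $T^2$ test under symmetry conditions," *J. Amer. Statist. Assoc.*, vol. 65, 1970.

[13] I. Pinelis, "Extremal probabilistic problems and Hotelling's $T^2$ test under a symmetry condition," *Ann. Statist.*, vol. 22, 1994.

[14] V. G. Spokoiny, "Adaptive hypothesis testing using wavelets," *Ann. Statist.*, vol. 24, 1996.

[15] L. Dümbgen and V. G. Spokoiny, "Multiscale testing of qualitative hypotheses," *Ann. Statist.*, vol. 29, 2001.

[16] Yu. I. Ingster and I. A. Suslina, *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*, Springer, 2003.

[17] L. D. Brown, "Admissible estimators, recurrent diffusions, and insoluble boundary value problems," *Ann. Math. Statist.*, vol. 42, 1971.
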